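# Minimal Replication for Variable Selection in Partially Linear Models With Measurement Errors

Claude

*Autonomous unpublished manuscript*

Correcting a variable selection procedure for measurement error requires the error covariance, which is commonly estimated by measuring some subjects twice. We determine how many such subjects are needed. The setting is a partially linear model with Lipschitz nonparametric components, sub-Gaussian variables, noise level $\sigma$, and $d$ well-conditioned covariates. At most $s$ coefficients are nonzero, with magnitudes between $\delta$ and $R\delta$, and the measurement errors are independent across known blocks of size $q$. For $s\ge3$, $d\ge 3s$, and $R\ge10$, exact selection in the minimax sense requires order $(\sigma^2/\delta^2+sR^2)\log d$ subjects, of whom order $R^2\min(s,q)\log(sq)$ are replicated. A randomized polynomial-time procedure, tuned with the parameters of the class, attains both bounds simultaneously. Under independent errors and for fixed $R$, order $\log s$ replicated subjects therefore suffice, whatever the value of $d$. In contrast, the plug-in oracle estimator can have a wrong sign with order $\sqrt s$ replicated subjects. If the errors are correlated within pairs that are not known, every procedure needs at least order $R^2(s+\log d)$.

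KEY WORDS: Errors-in-variables; Minimax lower bound; Partial replication; Smoothly clipped absolute deviation; Support recovery.

## 1. INTRODUCTION

In a partially linear model with error-prone covariates, measurement error does more than attenuate the coefficients. It also moves part of the effect of an active covariate onto inactive covariates that are correlated with it, so a procedure that ignores the error may select the wrong variables in samples of any size. The usual remedy is to measure some subjects again, estimate the error covariance $\Sigma_{uu}$, and subtract it from the Gram matrix (Carroll, Ruppert, Stefanski, and Crainiceanu 2006). Second measurements are costly, and one would like to know how few will do.

Liang and Li (2009) combined this correction with the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001). Their Theorem 2 gives an oracle property for partially replicated data when the number $d$ of covariates is fixed, and they left large $d$ for further research. They also recalled the warning of Gleser (1992) that the reliability of a covariate vector must in general be studied jointly. Their results do not say how the replication study must grow with $d$, or what a joint study costs.

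A substantial high-dimensional theory has since appeared. Loh and Wainwright (2012) analyzed a corrected lasso, with $\Sigma_{uu}$ known or estimated from a noise sample as large as the main sample. Belloni, Rosenbaum, and Tsybakov (2017) obtained minimax estimation rates when all error variances can be estimated with accuracy $(\log d/n)^{1/2}$. Belloni, Chernozhukov, Kaul, Rosenbaum, and Tsybakov (2017) allowed a general bound on the largest of these $d$ estimation errors. Selection consistency was proved under irrepresentable conditions by Sørensen, Frigessi, and Thoresen (2015) and Datta and Zou (2017), and without such conditions, for known $\Sigma_{uu}$, by Loh and Wainwright (2017). Chen and Caramanis (2013) showed that $\Sigma_{uu}$ is not needed when the covariates and their errors have independent components. For partially linear models, Li, Jia, and Song (2026) established sure screening when $\Sigma_{uu}$ is known or every subject is replicated.

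The guarantees known to us for correlated covariates and estimated $\Sigma_{uu}$ control the estimate uniformly over all covariates, which takes at least order $\log d$ replicated subjects. We know of no lower bound for the number that selection actually needs.

In this article we find that number up to constant factors, for well-conditioned sub-Gaussian designs. Suppose that at most $s$ coefficients are nonzero, that their magnitudes differ by a factor of at most $R\ge10$, and that the errors are independent across known blocks of size $q$. Then the answer is
$$R^2\min(s,q)\log(sq).$$
It equals $R^2\log s$ for independent errors and has order $R^2s\log d$ for unrestricted errors. The bound is attained with a total sample size that is also of the smallest possible order, and no irrepresentable condition is needed. Two examples show that the plug-in oracle estimator falls far short of the bound, and that the bound is unattainable if the blocks are unknown.

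Section 2 describes the model and gives the lower bound. Section 3 presents a procedure that attains it. The examples are in Section 4, and Section 5 discusses limitations. The Appendix contains the regularity conditions and all proofs.

## 2. LOWER BOUND

Suppose that $n$ independent subjects follow the model
$$
Y_i=X_i^{T}\beta+\nu(Z_i)+\varepsilon_i,\qquad W_{ij}=X_i+U_{ij},\quad j=1,\dots,J_i, \tag{1}
$$
where $X_i\in\mathbb R^d$ is latent and $Z_i$ is an error-free scalar. We observe $Y_i$, $Z_i$, and the $W_{ij}$. The first $m\le n$ subjects have $J_i=2$, and the others have $J_i=1$.

The indices $1,\dots,d$ are divided into consecutive blocks of size $q$, where $1\le q\le d$ and the last block may be shorter. Errors in different blocks are independent, and their distribution within a block is unknown. A block might consist of the analytes measured in one assay. The case $q=d$ is the unrestricted $\Sigma_{uu}$ of Liang and Li (2009).

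Let $S=\{j:\beta_j\ne0\}$, and let $\mathcal P_q$ be the class of models satisfying Conditions (a)–(e) in the Appendix. In brief, $|S|\le s$, the nonzero $|\beta_j|$ lie in $[\delta,R\delta]$, the functions of $Z$ are Lipschitz, all variables are sub-Gaussian, and $\varepsilon$ has scale at most $\sigma$. The eigenvalues of $\operatorname{cov}(X\mid Z)$ lie in $[1/K,K]$ for a fixed $K\ge4$. Throughout we assume $s\ge3$ and $d\ge3s$. Define
$$
n^*=\Big(\frac{\sigma^2}{\delta^2}+sR^2\Big)\log d,\qquad m^*=R^2\min(s,q)\log(sq). \tag{2}
$$

**Theorem 1.** Let $R\ge10$. There is an absolute constant $c>0$ such that, if $n\le cn^*$ or $m\le cm^*$, then every selector $\widehat S$, randomized or not, satisfies
$$\sup_{P\in\mathcal P_q}P(\widehat S\ne S)>1/4 .$$

The bound on $n$ is of a familiar type (Chen and Caramanis 2013; Belloni, Rosenbaum, and Tsybakov 2017). The new part is the bound on $m$, which holds for every $n$. Its proof moves a small amount of covariance from $X$ to $U$ in a way that changes $S$ but leaves the distribution of an unreplicated subject unchanged. Only normal models with $\nu=0$ and a common variance of $\varepsilon$ are used, so knowing these features does not help.

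## 3. A PROCEDURE THAT ATTAINS THE BOUND

Two difficulties arise when $m$ is of order $m^*$. First, if $m$ is much smaller than $\log d$, many blocks of $\Sigma_{uu}$ are estimated badly. We avoid these blocks by using an iteration that consults the replicates of a block only after one of its covariates has entered the model.

Second, the corrected least squares estimator is nonlinear in the estimated moments, and many small biases can accumulate in one coefficient. We control this effect with complex random weights. Removing nonlinear bias by complex randomization goes back to Stefanski (1989) and Novick and Stefanski (2002), who added imaginary normal noise to the data.

*Step 1: Differencing.* Let $m_0=\min(m,\lfloor n/2\rfloor)$ and $V_i=(W_{i1}-W_{i2})/\sqrt2$ for $i\le m_0$. For the other subjects we use only the first measurement, and we remove $\nu$ by differencing, as in Yatchew (1997). Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal bins. Repeatedly draw a bin uniformly at random and take the two unused subjects of smallest index whose $Z$ lies in it. Let $(w_i,y_i)$ be the difference of their values of $(W,Y)$ at the $i$th draw, divided by $\sqrt2$.

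*Step 2: Weighting.* Let $\omega=2e^{\mathrm i\phi}$, where $\phi$ has density $(1+\cos\phi)/(2\pi)$ on $[-\pi,\pi]$. Then
$$|\omega|=2,\qquad E\omega=1,\qquad E\omega^j=0\quad(j\ge2). \tag{3}$$
Put $N_1=n/(16K)$ and $N_2=m_0/2$. Independently draw copies $\omega_i,\omega_{iB}$ of $\omega$, a count $\Lambda\sim\text{Poisson}(N_1)$, and a count $\Lambda_B\sim\text{Poisson}(N_2)$ for each block $B$. Define
$$
\widehat G=\frac1{N_1}\sum_{i\le\Lambda}\omega_iw_iw_i^T,\qquad
\widehat\gamma=\frac1{N_1}\sum_{i\le\Lambda}\omega_iw_iy_i,\qquad
\widehat D_{BB}=\frac1{N_2}\sum_{i\le\Lambda_B}\omega_{iB}V_{iB}V_{iB}^T .
$$
A sum is cut short if the data run out. Let $\widehat D$ be block diagonal with these blocks, and let $\widehat A=\widehat G-\widehat D$.

*Step 3: Thresholding.* Let $\mathcal T_\lambda$ be SCAD thresholding. It keeps the phase of each coordinate and replaces its modulus $r$ by
$$
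(r-\lambda)_+\ \text{ if } r\le2\lambda,\qquad \frac{(a-1)r-a\lambda}{a-2}\ \text{ if }2\lambda<r\le a\lambda,\qquad r\ \text{ if }r>a\lambda .
$$
Set $\kappa=1/(4K^3)$, $a=2+1/\kappa$, $\lambda=\delta/(2a)$, and
$$
\lambda_t=\max\{\lambda,(1-\kappa)^tR\delta\},\qquad k=s+\lceil4s/\kappa^2\rceil,\qquad t^*=\lceil\kappa^{-1}\log(4aR\sqrt s/\kappa)\rceil+2 .
$$
Starting from $b^0=0$, compute
$$
b^{t+1}=\mathcal T_{\lambda_t}\{b^t+K^{-2}(\widehat\gamma-\widehat Ab^t)\},\qquad t=0,\dots,t^*-1. \tag{4}
$$
If an iterate has more than $k$ nonzero coordinates, stop and return $\widehat\beta=0$. Otherwise return $\widehat\beta=\operatorname{Re}b^{t^*}$. Let $\widehat S$ be the support of $\widehat\beta$. Geometrically decreasing thresholds were used for error-free data by Wang, Liu, and Zhang (2014) and Ndaoud (2020).

**Theorem 2.** Let $R\ge1$ and $0<\alpha<1$. There is a constant $C$, depending only on $K$ and $\alpha$, such that if $n\ge Cn^*$ and $m\ge Cm^*$, then
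$$
\inf_{P\in\mathcal P_q}P\big(\widehat S=S\ \text{ and }\ \|\widehat\beta-\beta\|_\infty\le\delta/2\big)\ge1-\alpha .
$$

For $R\ge10$, Theorems 1 and 2 describe the feasible pairs $(n,m)$ up to constants. They also quantify Gleser's warning. If $q=d$ and $\sigma\le R\delta\sqrt s$, then $m^*$ and $n^*$ have the same order, so a fixed fraction of a minimal sample must be replicated. If $q=1$, the requirement on $m$ involves neither $d$ nor $\sigma$.

*Remark 1.* Each iteration takes $O(nd)$ arithmetic operations. The procedure reads the replicates of at most $kt^*=O\{s\log(sR)\}$ blocks. If stored specimens can be assayed on demand, only these blocks need a second measurement.

## 4. TWO EXAMPLES

### 4.1 The Plug-in Oracle Estimator

The benchmark in Liang and Li (2009) is corrected least squares on the true support. We give this estimator two further advantages. It is told that $\Sigma_{uu}$ is diagonal, and it is given the population moments of $(W,Y)$. When $Z$ is independent of the other variables and $\nu=0$, it becomes
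$$
\widetilde\beta_S=\{\operatorname{cov}(W)-\widetilde D\}_{SS}^{-1}\operatorname{cov}(W_S,Y),\qquad \widetilde D=\operatorname{diag}\Big\{\frac1{2m}\sum_{i\le m}(W_{i1}-W_{i2})(W_{i1}-W_{i2})^T\Big\}.
$$

**Theorem 3.** Fix $R\ge1$. For each $s$ there is a normal model in $\mathcal P_1$, with $\beta_s=\delta$, such that $P(\widetilde\beta_s<0)\to1$ whenever $s\to\infty$, $m/\log s\to\infty$, and $m\le R\sqrt s/3$.

Throughout this range of $m$, Theorem 2 recovers all signs without knowing $S$, provided that $n\ge Cn^*$.

### 4.2 Errors Correlated Within Unknown Pairs

Let $\mathcal P^\circ$ be defined as $\mathcal P_2$, except that the partition may be any partition into blocks of size at most two. The selector is not told which.

**Theorem 4.** Let $R\ge10$. There is an absolute constant $c>0$ such that, if $m\le cR^2(s+\log d)$, then for every $n$ and every selector,
$$\sup_{P\in\mathcal P^\circ}P(\widehat S\ne S)>1/4 .$$

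Known pairs cost order $R^2\log s$ replicated subjects. The saving in Theorem 2 thus comes from knowing where $\Sigma_{uu}$ vanishes, and sparsity of $\Sigma_{uu}$ alone does not provide it.

## 5. DISCUSSION

For well-conditioned sub-Gaussian designs with known error blocks and $R\ge10$, we have found the order of the smallest replication study that permits exact selection. Given $q$, it does not depend on the number of candidate covariates.

The procedure uses $K$, $s$, $\delta$, and $R$, and its constants are conservative. It shows that the bound is attainable, and we have not studied its performance in moderate samples. We do not claim optimality for $R<10$ or a matching upper bound in Theorem 4. Finally, Theorem 2 uses independence between blocks. Errors that are merely uncorrelated, such as the nonnormal elliptical errors in the quantile procedure of Liang and Li (2009), are covered only through $q=d$, and only if they are sub-Gaussian.

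## APPENDIX: ASSUMPTIONS AND TECHNICAL DETAILS

The triples $(X_i,Z_i,\varepsilon_i)$ are iid. Let $K\ge4$, $\sigma>0$, $\delta>0$, and $R\ge1$.

*Regularity Conditions:*

(a) $Z$ takes values in $[0,1]$ and has a density at least $1/K$ there. The function $\nu$ is $K\sigma$-Lipschitz, and each component of $m_x(z)=E(X\mid Z=z)$ is $K$-Lipschitz.

(b) $\widetilde X=X-m_x(Z)$ satisfies $\operatorname{cov}(\widetilde X\mid Z)\succeq I/K$ and $E\{\exp(v^T\widetilde X)\mid Z\}\le\exp(K\|v\|^2/2)$ for all $v$.

(c) $E\{\exp(t\varepsilon)\mid X,Z\}\le\exp(\sigma^2t^2/2)$ for all $t$.

(d) The $U_{ij}$ are iid and independent of the triples, with $E\exp(v^TU)\le\exp(K\|v\|^2/2)$ for all $v$. The subvectors $U_B$ of different blocks are mutually independent.

(e) $|S|\le s$, and $\delta\le|\beta_j|\le R\delta$ for $j\in S$.

Conditions (c) and (d) imply $E(\varepsilon\mid X,Z)=0$ and $EU=0$. Write $M=R\delta$. The symbols $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{\psi_2}$ denote the Euclidean or spectral norm, the Frobenius norm, and the sub-Gaussian norm. Transposes involve no conjugation. Terms indexed by an empty set are zero. The constants $c$ and $C$ may change from line to line. We use standard facts about nets and sub-Gaussian norms (Vershynin 2018, chaps. 2 and 4).

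The first lemma is a standard Bernstein inequality; compare van de Geer (1995).

**Lemma A.1.** Consider finitely many independent Poisson processes of rate $N$ on $[0,1]$, each with iid marks. Let $E_\ell$ denote expectation over a mark $\xi$ of process $\ell$. Let $h_\ell(t,\xi)$ be predictable and complex, with
$$\sum_\ell E_\ell|h_\ell(t,\xi)|^j\le j!\,(g/N)^j\qquad\text{for all } t \text{ and all integers } j\ge2 .$$
Let $\mathcal M(t)$ be the sum of the $h_\ell$ over the jumps in $[0,t]$, minus $N\int_0^t\sum_\ell E_\ell h_\ell$. Then, for $0<x\le N$,
$$P\Big\{\sup_t|\mathcal M(t)|>5g\sqrt{x/N}\Big\}\le4e^{-x}.$$

*Proof.* For real $h_\ell$ and $|u|\le N/(2g)$, the process
$$\exp\Big\{u\mathcal M(t)-N\int_0^t\sum_\ell E_\ell(e^{uh_\ell}-1-uh_\ell)\Big\}$$
is a nonnegative local martingale. The subtracted term is at most $2u^2g^2/N$. The maximal inequality with $u=\pm\sqrt{xN}/(2g)$ bounds each tail at $3g\sqrt{x/N}$ by $e^{-x}$. Apply this to the real and imaginary parts. ∎

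Suppose that $w\in\mathbb R^p$ is independent of $\omega$ and that $\|v^Tw\|_{\psi_2}\le C_0\|v\|$ for all $v$. Apply the lemma to $h=\omega(u^Tw)(v^Tw)/N$, with $u,v$ in a $1/4$-net of the unit sphere of size at most $9^p$. For fixed $c_0>0$ this gives the first of the bounds
$$
P\Big\{\sup_t\Big\|\frac1N\sum_{[0,t]}\omega ww^T-tEww^T\Big\|>c_0\Big\}\le4\cdot81^pe^{-cN},\qquad P(\|w\|^2>c_0N)\le2\cdot9^pe^{-cN}, \tag{A.1}
$$
where the sum runs over jumps and $c$ depends on $c_0$ and $C_0$. The second bound follows from the same net.

Let $\mathcal H=(A,\gamma)$, where $A$ is a complex symmetric matrix with $A_{SS}$ invertible and $\gamma\in\mathbb C^d$. Let $b(\mathcal H)$ be supported on $S$ with $b_S=A_{SS}^{-1}\gamma_S$, and put
$$f(\mathcal H)=b(\mathcal H)+\gamma-Ab(\mathcal H).$$
Thus $f_j$ is the fitted coefficient for $j\in S$, and the residual of the $j$th estimating equation for $j\notin S$.

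**Lemma A.2.** Let $\mathcal I\supset S$ be a nonempty index set. Let $B_1,\dots,B_r$, with $r\le|\mathcal I|$, be disjoint index sets with $|B_\ell\cap S|\le p$, where $p\ge1$. For each $\ell$, take an independent Poisson process of rate $N$ with iid marks $(\omega,w,y)$. Here $\omega$ satisfies (3) and is independent of the real pair $(w,y)$, and $w$ is supported on $B_\ell$. For a nonrandom $\mathcal H(0)=(A,\gamma)$ and a fixed sign, define
$$
\mathcal H(t)=\mathcal H(0)\pm\sum_\ell\Big\{\frac1N\sum_{\text{jumps of }\ell\text{ in }[0,t]}\omega\,(ww^T,wy)-tE_\ell(ww^T,wy)\Big\}.
$$
Assume that $\|A_{SS}^{-1}\|\le C_0$, that $\|A_{Sj}\|\le C_0$ for $j\in\mathcal I$, and that $\|v^Tw\|_{\psi_2}\le C_0\|v\|$ for all $v$ with at most $s+1$ nonzero entries. Let $g,\delta_1>0$ satisfy
$$\max\big\{\|y\|_{\psi_2},\ \|b(\mathcal H(0))_{B_\ell}\|,\ \sqrt p\,\delta_1\big\}\le g\qquad\text{for every }\ell .$$
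For $0<\alpha<1$ there is $C_1=C_1(C_0,\alpha)$ such that, if $N\ge C_1(g/\delta_1)^2\log(2|\mathcal I|)$, then with probability at least $1-\alpha$ the vector $f(\mathcal H(1))$ is defined and
$$\max_{j\in\mathcal I}|f_j(\mathcal H(1))-f_j(\mathcal H(0))|\le\delta_1 .$$

*Proof.* Write $A(t)$, $b(t)$, and $f(t)$ for the quantities at $\mathcal H(t)$. Call a mark large if $\|w_S\|^2>N/(8C_0)$. Let $\tau$ be the infimum of the times in $[0,1]$ at which one of the following occurs, with $\tau=\infty$ if none does:

(i) $\|\{A(t)-A\}_{JJ}\|>1/(2C_0)$ for some $J=S\cup\{j\}$ with $j\in\mathcal I$;

(ii) a large mark arrives;

(iii) $\|b(t)-b(0)\|_\infty>\delta_1$.

Because $A(t)-A$ is block diagonal, (i) involves at most $2|\mathcal I|$ matrices, each of order at most $p+1$. The assumptions give $N\ge C_1p\log(2|\mathcal I|)$. By (A.1), the probability that (i) or (ii) ever occurs is therefore at most $C|\mathcal I|N\,81^{p+1}e^{-cN}\le\alpha/2$ for large $C_1$.

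Fix $j\in\mathcal I$, and define $\theta=\theta(t)$, supported on $S\cup\{j\}$, by
$$
\theta_S=A(t)_{SS}^{-1}e_j\ \ \text{ if }j\in S;\qquad \theta_j=1,\ \ \theta_S=-A(t)_{SS}^{-1}A(t)_{Sj}\ \ \text{ if }j\notin S .
$$
For $t\le\tau$, the left limits satisfy $\|A(t)_{SS}^{-1}\|\le2C_0$, $\|\theta\|\le C$, and $\|b_{B_\ell}\|\le2g$. Between jumps, differentiation gives
$$
\frac{d}{dt}f_j(t)=\mp\sum_\ell E_\ell\{(\theta^Tw)(y-w^Tb)\}. \tag{A.2}
$$
At a jump put $z=\pm\omega/N$. By the Sherman–Morrison formula, $f_j$ changes by
$$
h=\frac{z\,(\theta^Tw)(y-w^Tb)}{1+z\,w_S^TA(t)_{SS}^{-1}w_S},
$$
with left limits on the right side. Set $h=0$ for large marks and for $t>\tau$.

In the remaining cases, the second term of the denominator has modulus at most $1/2$. Expanding in powers of $z$ and using (3), we obtain
$$E_\omega h=\pm N^{-1}(\theta^Tw)(y-w^Tb).$$
The compensator of the jumps therefore cancels the drift (A.2), except for the contribution of large marks. If (i) and (ii) never occur, then for $t\le\min(\tau,1)$,
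$$
f_j(t)-f_j(0)=\mathcal M_j(t)\mp\int_0^t\sum_\ell E_\ell\big[(\theta^Tw)(y-w^Tb)\,1\{\text{large}\}\big], \tag{A.3}
$$
where $\mathcal M_j$ is the compensated sum of $h$.

For process $\ell$ we have $\|\theta^Tw\|_{\psi_2}\le C\|\theta_{B_\ell}\|$ and $\|y-w^Tb\|_{\psi_2}\le Cg$. Hence, for integers $i\ge2$,
$$\sum_\ell E_\ell|h|^i\le i!\,(Cg/N)^i\sum_\ell\|\theta_{B_\ell}\|^i\le i!\,(Cg\|\theta\|/N)^i .$$
Lemma A.1 with $x=\log(8|\mathcal I|/\alpha)$ shows that $\sup_t|\mathcal M_j(t)|\le\delta_1/2$ for all $j\in\mathcal I$, with probability at least $1-\alpha/2$. By Cauchy–Schwarz and (A.1), the integral in (A.3) has modulus at most
$$Cg\sqrt r\,e^{-cN}\le C\delta_1\sqrt{N|\mathcal I|}\,e^{-cN}\le\delta_1/4 .$$
On these events, $|f_j(t)-f_j(0)|\le3\delta_1/4$ for all $j\in\mathcal I$, up to and including time $\min(\tau,1)$. If $\tau\le1$, then (iii) and right continuity would give $\|b(\tau)-b(0)\|_\infty\ge\delta_1$, a contradiction. Thus $\tau=\infty$, and the lemma follows. ∎

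### A.1 Proof of Theorem 1

Suppose that a selector errs with probability at most $1/4$ on the whole class. Let $P_0,\dots,P_L$ be distributions of the data with distinct supports $S_0,\dots,S_L$. The average of $P_j(\widehat S=S_j)$ over $j\ge1$ is at least $3/4$, and that of $P_0(\widehat S=S_j)$ is at most $1/(4L)$. Data processing and joint convexity of the Kullback–Leibler divergence give the following form of Fano's inequality (see Gerchinovitz, Ménard, and Stoltz 2020):
$$
\max_j\operatorname{KL}(P_j,P_0)\ge\tfrac34\log(4L)-\log2\ge\tfrac12\log(2L). \tag{A.4}
$$
In all the models below, $Z$ is uniform, $\nu=0$, $\varepsilon\sim N(0,\sigma^2)$, and $X$ and $U$ are centered normal. These four variables are independent, so a model is specified by $(\beta,\operatorname{cov}X,\Sigma_{uu})$.

*Step 1: A perturbation that only replicates can detect.* Let $A$ have eigenvalues in $[2/3,2]$. Let a vector $h$ and a symmetric matrix $\Delta$ satisfy
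$$
\Delta(\beta+h)=Ah,\qquad\beta^TAh=0,\qquad\|\Delta\|\le2/5. \tag{A.5}
$$
Compare the model $P_0$ given by $(\beta,A,I)$ with the model $P'$ given by $(\beta+h,A-\Delta,I+\Delta)$. All these covariance matrices have eigenvalues in $[1/4,4]$. In both models,
$$\operatorname{cov}(W)=A+I,\qquad\operatorname{cov}(W,Y)=A\beta,\qquad\operatorname{var}(Y)=\beta^TA\beta+\sigma^2 .$$
An unreplicated subject therefore has the same distribution under both.

For a replicated subject, $V=(W_1-W_2)/\sqrt2$ is independent of $(\overline W,Y)$, where $\overline W=(W_1+W_2)/2$. The covariance of $V$ changes from $I$ to $I+\Delta$. The distribution of $Y$ and the regression of $\overline W$ on $Y$ do not change. The covariance of $\overline W$ given $Y$ changes from
$$\Sigma_*=\operatorname{cov}_0(X\mid Y)+I/2\succeq I/2$$
to $\Sigma_*-\Delta/2$. After standardization, each of the two changes takes $N(0,I)$ to $N(0,I+F)$, with $\|F\|\le\|\Delta\|$ and $\|F\|_F\le\|\Delta\|_F$. Its divergence is $\{\operatorname{tr}F-\log\det(I+F)\}/2\le\|F\|_F^2/2$. Thus, for every $n$,
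$$
\operatorname{KL}(P',P_0)\le m\|\Delta\|_F^2. \tag{A.6}
$$

*Step 2: The case $q=1$.* Take $L=\lfloor(s-1)/2\rfloor$ disjoint triples of coordinates. Within each triple, put $u=(e_1-e_2)/\sqrt2$ and
$$A^{-1}=I+\tfrac12(ue_3^T+e_3u^T),\qquad\beta=\tfrac M2(e_1+e_2).$$
Elsewhere let $A$ be the identity and $\beta=0$. The $j$th alternative changes only the $j$th triple, where
$$
h=2\delta u+\delta e_3,\qquad\Delta=\operatorname{diag}\Big(\frac{\sqrt2}{R/2+\sqrt2},\ \frac{-\sqrt2}{R/2-\sqrt2},\ 0\Big).
$$
Then $Ah=2\delta u$. Since $R\ge10$, the entries of $\Delta$ are at most $4/R$ in absolute value. So (A.5) and Condition (e) hold, and the supports are distinct. As $2L\ge\sqrt s$, (A.4) and (A.6) give $32m/R^2\ge\frac14\log s$.

*Step 3: The case $q\ge2$.* Put $r=\min(\lfloor q/2\rfloor,s-1)$, so that $r\ge\min(s,q)/3$. Put $L_0=\lfloor(s-1)/r\rfloor$. There are at least $L_0$ full blocks, because $L_0q\le\max(3s,q)\le d$. Let $A=I$, and let $\beta$ equal $M$ on $r$ coordinates in each of $L_0$ full blocks and zero elsewhere.

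For each remaining coordinate $j$ in one of these blocks $B$, let $v=\beta_B/\|\beta_B\|^2$, extended by zeros, and set
$$
h=\delta e_j,\qquad\Delta=\delta(e_jv^T+ve_j^T)-\delta^2vv^T. \tag{A.7}
$$
This $\Delta$ is supported on $B\times B$. We have $\Delta(\beta+h)=\delta e_j$ and
$$\|\Delta\|_F^2=2\delta^2\|v\|^2+\delta^4\|v\|^4\le3/(rR^2),$$
so (A.5) holds. The number of alternatives is $L=L_0(q-r)$, and $2L\ge L_0q\ge\max(q,s-1)\ge(sq)^{1/3}$. Hence $3m/(rR^2)\ge\frac16\log(sq)$. Together with Step 2, this proves the bound on $m$.

*Step 4: The sample size.* We may give every subject two measurements. Let $\operatorname{cov}X=\Sigma_{uu}=I$, and let $\beta$ equal $M$ on $s-1$ coordinates and zero elsewhere. The $L=d-s+1$ alternatives each add $\delta$ at one other coordinate.

The distribution of $(V,\overline W)$ is the same in all these models. Given $(V,\overline W)$, a model with coefficient vector $b$ has $Y\sim N(2\overline W^Tb/3,\ \sigma^2+\|b\|^2/3)$. Put $v_0=\sigma^2+(s-1)M^2/3$. The change of mean contributes $\delta^2/(3v_0)$ to the divergence per subject, and the change of variance contributes at most $\delta^2/(6v_0)$. Since $2L\ge d$, (A.4) gives $n\ge(v_0/\delta^2)\log d\ge2n^*/9$. ∎

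### A.2 Proof of Theorem 2

Constants may now depend on $K$. "With high probability" means with probability at least $1-\alpha/10$ once the constant in the theorem is large enough. Because $m^*\le2n^*$, the ratio $m_0/m^*$ can be made as large as we wish. We may also assume $n\ge\max(2k,K^2s)$.

*Step 1: Reduction to iid differences.* Extend the $V_i$ to an infinite iid sequence. Extend the list of subjects in each bin to an infinite iid sequence from the conditional distribution given that bin. We analyze the procedure run on the extended data, where no sum is cut short. There the $(w_i,y_i)$ are iid, and $(\widehat G,\widehat\gamma)$ and the pairs $(\widehat D_{BB},\Lambda_B)$ are mutually independent.

Let $H=\lceil\sqrt n\rceil$. By Chernoff bounds, except with probability $2He^{-c\sqrt n}$, every bin contains at least $n/(4KH)$ actual subjects and is drawn at most $2N_1/H=n/(8KH)$ times. So, with high probability, the extension does not affect $(\widehat G,\widehat\gamma)$.

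For two paired subjects let $\mu=\{m_x(Z)-m_x(Z')\}/\sqrt2$. Then $\|\mu\|_\infty\le K/\sqrt{2n}$. With $D=\Sigma_{uu}$, Conditions (a)–(d) give
$$
G=Eww^T=A+D,\qquad A=A_0+E\mu\mu^T,\qquad\gamma=Ewy=A\beta+\zeta .
$$
Here $A_0$ is an average of the matrices $\operatorname{cov}(\widetilde X\mid Z)$ and has eigenvalues in $[1/K,K]$. The vector $\zeta=E[\mu\{\nu(Z)-\nu(Z')\}]/\sqrt2$ has $\|\zeta\|_\infty\le K^2\sigma/(2n)$.

For $|J|\le n$, the eigenvalues of $A_{JJ}$ thus lie in $[1/K,K^2]$, and
$$
\|(I-K^{-2}A)_{JJ}\|\le1-4\kappa. \tag{A.8}
$$
Also, $\|v^Tw\|_{\psi_2}\le C\|v\|$ for $v$ with at most $n$ nonzero entries, and $\|y\|_{\psi_2}\le C(\sigma+M\sqrt s)$.

*Step 2: The iteration meets only well-estimated blocks.* By (A.1), except with probability $4(81d)^{2k}e^{-cn}$,
$$
\|(\widehat G-G)_{JJ}\|\le\kappa/2\qquad\text{for all }|J|\le2k. \tag{A.9}
$$
Since $n\ge Cs\log d$, this holds with high probability.

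Call a block $B$ good if $\Lambda_B\le m_0$ and $\|(\widehat D-D)_{JJ}\|\le\kappa/2$ for all $J\subset B$ with $|J|\le2k$. Otherwise call it bad. By (A.1), a Poisson tail bound, and $m_0\ge C\min(s,q)\log(sq)$,
$$
P(B\text{ is bad})\le e^{-m_0/6}+4(81q)^{\min(2k,q)}e^{-cm_0}\le e^{-c'm_0}.
$$

Call a block active if it meets $S$. Call it queried if it meets the support of an iterate to which update (4) is applied. At most $kt^*$ blocks are queried. The product $\widehat Db^t$ involves only blocks that meet the support of $b^t$. Hence the iterates up to and including the first one that meets $B$ do not involve $\widehat D_{BB}$. The event that $B$ is queried is therefore independent of the event that $B$ is bad. This is the principle of deferred decisions (Motwani and Raghavan 1995). Summing over blocks,
$$
P(\text{some active or queried block is bad})\le(s+kt^*)e^{-c'm_0}\le Cs\log(sR)\,e^{-c'm_0}.
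$$
Because $m_0\ge CR^2\log s$, all active and queried blocks are good with high probability. On this event and that of Step 1, the extended and actual procedures coincide.

*Step 3: The solution on the true support.* Put $\delta_1=\lambda/8$ and
$$\mathcal H_0=(A,\gamma),\qquad\mathcal H_1=(G-\widehat D,\gamma),\qquad\mathcal H_2=(\widehat A,\widehat\gamma).$$
The vector $f(\mathcal H_0)-\beta$ equals $A_{SS}^{-1}\zeta_S$ on $S$, and $\zeta_j-A_{jS}A_{SS}^{-1}\zeta_S$ at $j\notin S$. Therefore
$$\|f(\mathcal H_0)-\beta\|_\infty\le C\sigma\sqrt s/n\le C\delta(\sigma^2/\delta^2+s)/n\le\delta_1 .$$

Next, $f(\mathcal H_1)$ involves only the active blocks of $\widehat D$. If $S$ is empty, it equals $f(\mathcal H_0)$. Otherwise let $\mathcal I$ be the union of the active blocks and $\{j:\|(A_0)_{Sj}\|>s^{-1/2}\}$. Since $\sum_j\|(A_0)_{Sj}\|^2\le K^2s$, we have
$$|\mathcal I|\le sq+K^2s^2 .$$
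Apply Lemma A.2 to the active blocks, with the minus sign and
$$N=N_2,\qquad w=V_B,\qquad y=0,\qquad p=\min(s,q),\qquad g=2M\sqrt p .$$
Its requirement on $N$ follows from $m_0\ge Cm^*$. With high probability, $|f_j(\mathcal H_1)-f_j(\mathcal H_0)|\le\delta_1$ for all $j\in\mathcal I$. For $j\notin\mathcal I$, the $j$th row of $\widehat D-D$ vanishes on $S$, so
$$
|f_j(\mathcal H_1)-f_j(\mathcal H_0)|=\big|A_{jS}\{b(\mathcal H_1)-b(\mathcal H_0)\}_S\big|\le\Big(\frac1{\sqrt s}+\frac{K^2\sqrt s}{2n}\Big)\sqrt s\,\delta_1\le2\delta_1 .
$$

Now condition on $\widehat D$ and the $\Lambda_B$, on the event that these bounds hold and the active blocks are good. Then $\|(G-\widehat D)_{SS}^{-1}\|\le2K$, and $\|(G-\widehat D)_{Sj}\|\le K^2+1$ for every $j$. Apply Lemma A.2 starting from $\mathcal H_1$, with the plus sign, a single process, and
$$N=N_1,\qquad B_1=\mathcal I=\{1,\dots,d\},\qquad p=s,\qquad g=C(\sigma+M\sqrt s).$$
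Its requirement follows from $n\ge Cn^*$. With high probability, $\|f(\mathcal H_2)-f(\mathcal H_1)\|_\infty\le\delta_1$.

Adding the three bounds, we find that $b^\circ=b(\mathcal H_2)$ satisfies
$$
\|b^\circ-\beta\|_\infty\le\lambda/2,\qquad(\widehat\gamma-\widehat Ab^\circ)_S=0,\qquad\|\widehat\gamma-\widehat Ab^\circ\|_\infty\le\lambda/2. \tag{A.10}
$$

*Step 4: Convergence.* Work on the intersection of the preceding events, which has probability at least $1-\alpha$. Let $\Phi(b)=b+K^{-2}(\widehat\gamma-\widehat Ab)$ and $r_t=\|b^t-b^\circ\|$. By (A.10), $\Phi(b^\circ)$ equals $b^\circ$ on $S$, where $|b_j^\circ|\ge\delta/2=a\lambda$. Outside $S$, its entries have modulus at most $\lambda/2$.

We show by induction that $b^t$ has at most $k-s$ nonzero entries outside $S$ and that $r_t\le\sqrt s\lambda_t/\kappa$. Both statements hold at $t=0$, since $r_0\le2M\sqrt s$.

Assume them at time $t$. We have $\Phi(b^t)-\Phi(b^\circ)=(I-K^{-2}\widehat A)(b^t-b^\circ)$, and $b^t-b^\circ$ is supported in good blocks. By (A.8), (A.9), and the block diagonal form of $\widehat D-D$,
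$$
\|\{\Phi(b^t)-\Phi(b^\circ)\}_{S\cup J}\|\le(1-3\kappa)r_t\qquad\text{whenever }|J|\le k-s. \tag{A.11}
$$
If $k-s$ indices outside $S$ had $|\Phi(b^t)_j|>\lambda_t$, then (A.11) would give $\sqrt{k-s}\,\lambda_t/2<\sqrt s\lambda_t/\kappa$, contrary to the definition of $k$. This proves the sparsity claim for $b^{t+1}$.

The map $\mathcal T_{\lambda_t}$ acts on each complex coordinate with Lipschitz constant $(a-1)/(a-2)=1+\kappa$, and moves it by at most $\lambda_t$. Moreover, $\mathcal T_{\lambda_t}\Phi(b^\circ)$ vanishes outside $S$, and equals $b^\circ$ when $\lambda_t=\lambda$. Taking $J=\operatorname{supp}(b^{t+1})\setminus S$ in (A.11), we get
$$
r_{t+1}\le(1-2\kappa)r_t+\sqrt s\,\lambda_t\,1\{\lambda_t>\lambda\}\le(1-\kappa)\sqrt s\lambda_t/\kappa\le\sqrt s\lambda_{t+1}/\kappa. \tag{A.12}
$$
This completes the induction. In particular, the procedure does not stop early.

After $\lceil\kappa^{-1}\log(2aR)\rceil$ steps we have $\lambda_t=\lambda$. By the first inequality in (A.12), $r_t\le\lambda/2$ after another $\lceil\kappa^{-1}\log(2\sqrt s/\kappa)\rceil$ steps. Thus $r_{t^*-1}$ and $r_{t^*}$ are at most $\lambda/2$. By (A.11), $|\Phi(b^{t^*-1})_j|\le\lambda$ for $j\notin S$, so $b^{t^*}$ vanishes outside $S$. Finally, $\|\widehat\beta-\beta\|_\infty\le\lambda\le\delta/2$, which also shows that $\widehat\beta_j\neq0$ for $j\in S$. ∎

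### A.3 Proof of Theorem 3

Use a normal model as in Section A.1, with $\Sigma_{uu}=I$. Put $r=s-1$, $\beta_1=\dots=\beta_r=M$, and $\beta_s=\delta$, with all other coefficients zero. Let $A=\operatorname{cov}X$ be the identity, except that $A_{js}=A_{sj}=1/(2\sqrt r)$ for $j\le r$. Its eigenvalues lie in $[1/2,3/2]$.

The diagonal entries $\Delta_j$ of $\Delta=\widetilde D-I$ are independent copies of $\chi_m^2/m-1$. Since $m/\log s\to\infty$, we have $\max_{j\le s}|\Delta_j|\le1/4$ with probability tending to one. Work on this event, and put $\varphi_j=1/(1-\Delta_j)$ and $\bar\varphi=r^{-1}\sum_{j\le r}\varphi_j$. The estimator solves $(A-\Delta)_{SS}\widetilde\beta_S=A_{SS}\beta_S$. Eliminating its first $r$ coordinates gives
$$
(1-\Delta_s-\bar\varphi/4)\,\widetilde\beta_s=\delta(1-\bar\varphi/4)-\tfrac12M\sqrt r\,(\bar\varphi-1). \tag{A.13}
$$
The factor on the left is positive, because $\bar\varphi\le4/3$.

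Now $\varphi_j-1=\Delta_j+\varphi_j\Delta_j^2\ge\Delta_j+\frac45\Delta_j^2$. The average of the $\Delta_j$ is $O_p\{(mr)^{-1/2}\}=o_p(1/m)$, since $m/r\to0$. The variables $m\Delta_j^2$ have mean 2 and bounded variance, so their average tends to 2 in probability. Hence $\bar\varphi-1\ge1/m$ with probability tending to one. The right side of (A.13) is then at most $\delta\{1-R\sqrt r/(2m)\}$, which is negative for $m\le R\sqrt s/3$. ∎

### A.4 Proof of Theorem 4

Suppose that a selector errs with probability at most $1/4$ on $\mathcal P^\circ$. Apply (A.7) with $A=I$, $\beta=Me_1$, and $B=\{1,j\}$, for $j=2,\dots,d$. By (A.4) and (A.6), $3m/R^2\ge\frac12\log d$. This suffices when $s\le4$. It remains to show that $m\ge cR^2s$ when $s\ge5$.

Let $r=\lfloor(s-1)/4\rfloor$. Take disjoint sets $Q_+$ and $Q_-$ of $2r$ coordinates each, and let $e$ be the unit vector of one further coordinate. Put $u=(1_{Q_+}-1_{Q_-})/(2\sqrt r)$ and
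$$
A^{-1}=I+\tfrac12(ue^T+eu^T),\qquad\beta=\tfrac M2(1_{Q_+}+1_{Q_-}),\qquad h=2\delta u+\delta e .
$$
Split each $Q_\pm$ into two fixed halves and match the halves uniformly at random, independently for the two sets. Let $\Pi_\pm$ be the adjacency matrices of the matchings, and set
$$\Delta=\rho_+\Pi_+-\rho_-\Pi_-,\qquad\rho_\pm=\frac1{R\sqrt r/2\pm1}\le\rho=\frac{5}{2R\sqrt r}.$$
Then $Ah=2\delta u$, and (A.5) holds for every choice of matchings. All the resulting alternatives belong to $\mathcal P^\circ$ and share one support, which differs from that of $P_0$. Their mixture $\overline P$ must therefore be at total variation distance at least $1/2$ from $P_0$. It follows that $1+\chi^2(\overline P,P_0)\ge2$.

We now bound this quantity from above. For symmetric $F,F'$ of norm at most $1/2$, consider the likelihood ratios of $N(0,I+F)$ and $N(0,I+F')$ with respect to $N(0,I)$. By a Gaussian integral (see Cai and Zhou 2012), their product has mean $\det(I-FF')^{-1/2}$ under $N(0,I)$. The series for the logarithm gives
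$$-\log\det(I-FF')\le\operatorname{tr}(FF')+\|FF'\|_F^2 .$$

Let $\Delta'$ be an independent copy of $\Delta$, and let $T$ be the number of matched pairs that they share. Then $0\le\operatorname{tr}(\Delta\Delta')\le2\rho^2T$. By Step 1 of Section A.1, only the replicated subjects contribute to the likelihood ratio. Each contributes two normal factors, with
$$F=\Delta\qquad\text{and}\qquad F=-\tfrac12\Sigma_*^{-1/2}\Delta\Sigma_*^{-1/2}.$$
For both factors, $\|FF'\|_F^2\le4r\rho^4\le\rho^2$. The matrix $\Sigma_*$ differs from $\frac32I$ by a matrix of rank at most 3. Hence $\Sigma_*^{-1}-\frac23I$ has rank at most 3 and norm at most 2, and $\operatorname{tr}(FF')\le C\rho^2(1+T)$ for both factors. Consequently,
$$1+\chi^2(\overline P,P_0)\le E\exp\{x(1+T)\},\qquad x=Cm\rho^2 .$$

The variable $T$ is the sum of the numbers of fixed points of two independent uniform permutations. Each of these numbers has all factorial moments at most 1, so $Ee^{xT}\le\exp\{2(e^x-1)\}$. We conclude that $x+2(e^x-1)\ge\log2$. Thus $m\rho^2\ge c$, and $m\ge cR^2s$. ∎
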